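# Margin-optimal classification of a whole dataset with quantum kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shastry et al. bounded the number of shots with which a quantum kernel Support Vector Machine (SVM) labels $M$ datapoints while making no more mistakes than the $\gamma$-margin errors of the ideal classifier. The best method known since then meets this guarantee with $O(MB\gamma^{-1}\log M)$ calls to the embedding circuit, where $B$ is the $\ell_1$-norm of the SVM coefficients, and it is optimal for one datapoint. We show that $O((M\sqrt B+B\sqrt M)/\gamma)$ coherent queries suffice when the dataset is processed jointly, with no factor of $\log M$. More generally, for datapoints with margins $\gamma_1,\dots,\gamma_M\le1$, the worst-case query complexity is
$$\Theta\Big(\sqrt B\sum_i\gamma_i^{-1}+B\Big(\sum_i\gamma_i^{-2}\Big)^{1/2}\Big).$$
The algorithm is not told the individual margins, and the lower bound holds even if they are disclosed. This constant-factor result uses queries in superposition to the circuit and to its complex conjugate. A second, explicit algorithm attains the same bound up to logarithms using only the oracles of earlier work.

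## I. Introduction

A kernel classifier labels a datapoint by comparing it with a list of stored examples. For a quantum kernel, each comparison is the overlap of two states prepared by an embedding circuit [3]. These overlaps have to be inferred by running the circuit, so the classifier keeps consuming quantum resources after it has been trained.

Shastry, Jayakumar, Patel and Bhattacharyya [1] observed that this cost is governed by the margin of classification. Their main bound (Theorem 2 of Ref. [1]) says that
$$N\ge\frac{\mathrm c^2}{2\gamma^2}\|\beta\|_2^2\log\frac M\delta$$
shots per kernel entry keep the classification error below the $\gamma$-margin error of the ideal classifier, with probability $1-\delta$. Here $\beta$ is the coefficient vector, and $\mathrm c\in\{1,2\}$ depends on the circuit. With $m$ support vectors, the total is $MmN$ shots. Gil-Fuster et al. [2] later showed that one prediction needs only $O(\|\beta\|_1/\gamma)$ coherent queries, and that this is optimal.

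Both works treat datapoints one at a time, although every datapoint is compared with the same support vectors. How many queries does the *whole dataset* require? We answer this question for SVMs, for every dataset size and every list of margins up to one.

### A. Problem Setup

1. A trained classifier has support vectors $\mathbf x_1,\dots,\mathbf x_m$, nonzero coefficients $\beta_j$ and bias $b$. Its training kernel matrix is $\mathbf K$. We set
$$B=\|\beta\|_1,\qquad R=\sqrt{\beta^\top\mathbf K\beta}\le B.$$
The algorithm knows $\beta$, $b$ and $R$. We take $R>0$, since otherwise the classifier is constant.

2. The dataset consists of points $\mathbf x_{m+1},\dots,\mathbf x_{m+M}$ with hidden labels $y_1,\dots,y_M$. The exact kernel classifier $f^*$ returns the sign of
$$t_i=\sum_{j=1}^m\beta_jK(\mathbf x_j,\mathbf x_{m+i})+b.$$
Its $\gamma$-margin error $\epsilon_\gamma(f^*)$ is the fraction of points with $y_it_i<\gamma$.

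3. We want labels $\hat y$ whose classification error obeys the guarantee of Ref. [1],
$$\epsilon_0(\hat y)\le\epsilon_\gamma(f^*),\tag{1}$$
with probability at least $1-\delta$, where $\gamma>0$ and $\delta\le1/3$. The cost is the number of queries to the embedding circuit.

### B. Contributions

Our bounds depend on the margins through
$$\gamma_i=\max(\gamma,|t_i|),\qquad \Gamma_1=\sum_{i=1}^M\frac1{\gamma_i}\le\frac M\gamma,\qquad \Gamma_2=\Big(\sum_{i=1}^M\frac1{\gamma_i^2}\Big)^{1/2}\le\frac{\sqrt M}\gamma .$$
The access models below are specified in Definition 1.

*Full access.*

1. Theorem 1 achieves (1) with $O((R\Gamma_1+B\Gamma_2)\log(1/\delta))$ queries. For an SVM, $R\le\sqrt B$. When all margins are equal, this improves on applying Ref. [2] to each point by a factor of order $\sqrt{\min(M,B)}$, and it also removes the factor $\log M$.

*Pointwise access, the model of Ref. [2].*

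2. Theorem 2 gives an explicit algorithm in this weaker model. For SVMs with margins at most one, it matches the bound $\sqrt B\,\Gamma_1+B\Gamma_2$ up to logarithms.

*Lower bounds.*

3. Theorem 3 shows that $\Omega(\sqrt B\,\Gamma_1+B\Gamma_2)$ queries are necessary even with full access. With the shots of Ref. [1] alone, $\Omega(B^2\Gamma_2^2)$ are necessary.

## II. Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. All implied constants are absolute. An *instance* is a choice of the embedding unitaries. When two instances are compared, objects belonging to the second carry a prime.

We use three standard results.

**Fact 1** (Hamiltonian simulation [13]). Suppose $H$ is Hermitian and $H/\alpha$ is a block of a given unitary. Then $e^{\mathrm itH}$ can be implemented to error $\varepsilon\le1/2$ with $O(\alpha|t|+\log(1/\varepsilon))$ controlled calls to that unitary and its inverse.

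**Fact 2** (Counting [14]). If an $n$-bit string has weight at most $N_0$, where $N_0\ge1$, its weight can be found with error probability $\varepsilon\le1/2$ using $O(\sqrt{nN_0}\log(1/\varepsilon))$ bit queries.

**Fact 3** (Suzuki [15]). Let $S_2(\zeta)=1+\mathrm i\zeta H+O(\zeta^2)$ be an analytic matrix function with $S_2(-\zeta)S_2(\zeta)=1$, and let $p=1/(4-4^{1/3})$. Then
$$S_4(\zeta):=S_2(p\zeta)^2\,S_2((1-4p)\zeta)\,S_2(p\zeta)^2=e^{\mathrm i\zeta H}+O(\zeta^5)\quad\text{as }\zeta\to0.$$

### A. Support Vector Machines

The SVM coefficients are $\beta_j=y_j^{\rm train}\alpha_j$. Here $\alpha$ maximizes $\sum_j\alpha_j-\frac12\beta^\top\mathbf K\beta$ subject to $0\le\alpha_j\le C$ and $\sum_j\beta_j=0$.

**Fact 4.** These coefficients satisfy $R^2\le B$.

*Proof.* For $s\in[0,1]$, the vector $s\alpha$ is feasible and has objective value $sB-s^2R^2/2$. This is maximal at $s=1$, so its derivative there is nonnegative. ∎

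### B. Quantum Embedding Kernels

Write $U_a=U(\mathbf x_a)$ and $|\phi_a\rangle=U_a|0\rangle$, so that $K(\mathbf x_a,\mathbf x_{a'})=|\langle\phi_a|\phi_{a'}\rangle|^2$. For points of the dataset we also write $\psi_i=\phi_{m+i}$.

**Definition 1** (Access models).

- *Shot access* [1]. A shot on a chosen pair of points returns a random bit with mean $K$ (GATES test) or $(1+K)/2$ (SWAP test).
- *Pointwise access* [2]. A query applies a single $U_a$, the training-set oracle $\sum_{j\le m}|j\rangle\langle j|\otimes U_j$, or the inverse of either.
- *Full access.* A query applies $O=\sum_{a\le m+M}|a\rangle\langle a|\otimes U_a$, or its inverse, complex conjugate or transpose.

Queries may be controlled. Operations that do not depend on the instance are not counted.

The conjugate of a circuit is obtained gate by gate, just as its inverse is. Zhandry [4] argues on this ground that an oracle model should provide both.

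**Definition 2** (Reliable labeling). Labels $\hat y$ are *$\gamma$-reliable* if $\hat y_i=\operatorname{sgn}t_i$ for every $i$ with $|t_i|\ge\gamma$.

Such labels are correct whenever $y_it_i\ge\gamma$, so they satisfy (1).

## III. Bounds on the Number of Queries

We state the upper bounds here and prove them in the Appendix. They hold for any $\beta$ and $b$, including the output of the robust training programs of Ref. [1].

### A. Full access

**Theorem 1.** For every budget $L\ge1$, there is an algorithm that makes $O(L\log(1/\delta))$ full-access queries and has the following property. On every instance with
$$R\,\Gamma_1+B\,\Gamma_2\le L,$$
it returns $\gamma$-reliable labels with probability at least $1-\delta$.

**Corollary 1.1.** For an SVM and any dataset of size $M$, Eq. (1) can be ensured with probability at least $1-\delta$ using
$$O\Big(\frac{M\sqrt B+B\sqrt M}{\gamma}\,\log\frac1\delta\Big)$$
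full-access queries.

*Proof.* The Cauchy–Schwarz inequality gives $|t_i-b|\le R$. If $\gamma>R$, the constant label $\operatorname{sgn}b$ is therefore $\gamma$-reliable. Otherwise take $L=(MR+B\sqrt M)/\gamma$ and use Fact 4. ∎

The algorithm prepares a product of $M$ pointer states, one for each $t_i$. Three properties of these states give the bound:

1. Pointers for $t\ge\gamma$ and $t\le-\gamma$ are exactly orthogonal, so no union bound is needed.
2. A pointer resolves $t$ only on the scale $\max(\gamma,|t|)$, so points with a large margin are cheap.
3. The contributions of different datapoints to the support-vector queries are orthogonal, so they add in $\ell_2$.

*Relation to previous work.* The state is prepared by the adversary method for state conversion [8], in the catalyst form of Belovs and Yolcu [9]. Buhrman et al. [7] showed that a quantum algorithm can recover $M$ noisy bits without a factor of $\log M$. Compactly supported measurement noise is used for shadow tomography in Ref. [11], and $\ell_2$ sums of unequal costs appear in variable-time search [12]. The new ingredients are the pointer of Lemma 2, built from a kernel of Wendland [10], and the adversary solution derived from it.

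### B. Pointwise access

**Theorem 2.** Let $\gamma\le R$. There is an algorithm with pointwise access that, with probability at least $1-\delta$, returns $\gamma$-reliable labels after
$$O\bigg(\Big(R\Gamma_1+B\Gamma_2+\sum_i\sqrt{B/\gamma_i}\Big)\log^4\frac{2B}\gamma\,\log\frac{2M}\delta\bigg)$$
queries. It needs no advance information about the margins.

For an SVM with all $\gamma_i\le1$, the first factor is at most $2\sqrt B\,\Gamma_1+B\Gamma_2$. The theorem follows by successive elimination [19] from the next estimate.

**Proposition 1.** Let $0<h\le R$ and $\ell=B/h$. With pointwise access,
$$O\big((MR/h+M\sqrt\ell+\ell\sqrt M)\log^2 2\ell\big)$$
queries produce numbers $\hat t_i$ such that $\mathrm{Prob}(|\hat t_i-t_i|<h)\ge2/3$ for each $i$.

*Relation to previous work.* The proof reads the $t_i$ from a linear phase, as in Refs. [5, 16]. It couples each pointer weakly to many copies of one state, as Sinha does [17]. It also uses the swap identity behind density matrix exponentiation [18], and it cancels the disturbance by dynamical decoupling [23]. The saving comes from showing that each resulting gate can be applied to all the copies with far fewer queries than there are copies.

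## IV. Optimality of the Bounds

**Theorem 3.** Let $B\ge8$ and $0<\gamma\le\gamma_1\le\dots\le\gamma_M\le1$. There is a family of instances that share one training kernel matrix and one SVM solution, with $m=2$, $\|\beta\|_1=B$ and $|t_i|=\gamma_i$ for all $i$. Any algorithm that achieves (1) with probability $2/3$ throughout this family needs

- (a) $\Omega(\sqrt B\,\Gamma_1+B\Gamma_2)$ queries with full access;
- (b) $\Omega(B^2\Gamma_2^2)$ shots with shot access, even if the pairs are chosen adaptively.

**Remark.** In this family $m\|\beta\|_2^2=B^2$. For equal margins, part (b) therefore matches the bound of Ref. [1] up to its logarithm. Reallocating shots cannot give a polynomial improvement in the worst case.

Part (a) uses Ambainis's adversary method [20]. Its second term is a weighted relative of the $\Omega(\sqrt M/\varepsilon)$ bounds in Refs. [5, 21]. The family has $B=R^2$, the quadratic gap between $\ell_1$ margins and kernel margins studied by Srebro [22].

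### Comparison with the literature

The table lists orders of growth for an SVM with all margins equal to $\gamma\le1$ and constant $\delta$. The entries from Ref. [2] are its one-point bounds, repeated over the dataset with a union bound.

| Access | Earlier upper bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Shots | $Mm\lVert\beta\rVert_2^2\gamma^{-2}\log M$ [1]; $MB^2\gamma^{-2}\log M$ [2] | none | $MB^2/\gamma^2$ |
| Pointwise | $MB\gamma^{-1}\log M$ [2] | $(M\sqrt B+B\sqrt M)/\gamma$, up to logarithms | $(M\sqrt B+B\sqrt M)/\gamma$ |
| Full | $MB\gamma^{-1}\log M$ [2] | $(M\sqrt B+B\sqrt M)/\gamma$ | $(M\sqrt B+B\sqrt M)/\gamma$ |

For $M=1$ our bounds reduce to the value $B/\gamma$ of Ref. [2].

Algorithms for many expectation values [5, 6] would reduce the calls to the *support vectors* to $\tilde O(B\sqrt M/\gamma)$. However, they evolve under the observables for a total time of order $MB/\gamma$. Here the observables are the unknown states of the dataset, so the overall query count does not fall.

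## V. Summary and Outlook

We have determined, up to constants and at fixed confidence, the worst-case query complexity of labeling a dataset reliably with a quantum kernel SVM. For $M\le B$ it is of order $B\Gamma_2$. This is the square root of the shot lower bound for the entire dataset, whereas amplitude estimation takes a square root point by point.

*Other resources.* Our bounds count queries only. The instance-independent unitary in Theorem 1 is shown to exist, and we do not bound its gate count. A query in superposition also needs a table lookup. Both algorithms require a large coherent memory and are not proposals for near-term devices.

*Open questions.* We do not know the best dependence on $\delta$, or whether the logarithms in Theorem 2 can be removed. Our lower bound has $R^2=B$, so it leaves open whether Theorem 1 is always tight when $R^2\ll B$.

## Appendix A: Two lemmas

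The first lemma is a form of the results of Refs. [8, 9]. We include its proof because our family of instances is infinite. An oracle is understood to act as the identity on ancillas.

**Lemma 1** (State conversion). Suppose each instance has a unitary oracle $V$, a unit vector $\tau$, and vectors $u,v$ with $\|u\|^2,\|v\|^2\le L$. Suppose that every pair of instances satisfies
$$1-\langle\tau|\tau'\rangle=\langle u|(V'-V)v'\rangle+\langle(V-V')v|u'\rangle.\tag{A1}$$
Then $\lceil32L\rceil$ controlled calls to each of $V$ and $V^\dagger$ prepare $\tau$, together with a fixed ancilla state, to within distance $1/2$.

*Proof.* Put $p=-V^\dagger u$ and $D(x,y)=\langle x|y'\rangle-\langle Vx|V'y'\rangle$. The right side of (A1) is
$$D(p,v)+D(v,p)=\tfrac12\big[D(p+v,p+v)-D(p-v,p-v)\big]=\langle c|c'\rangle-\langle Qc|Q'c'\rangle,$$
where $Q=V\oplus V^\dagger$ and $c=\big((p+v)\oplus V(p-v)\big)/\sqrt2$. Note that $\|c\|^2\le2L$.

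Fix a unit vector $\xi$. The families $\xi\oplus Qc$ and $\tau\oplus c$ have the same inner products. After enlarging the space, one instance-independent unitary $S$ therefore maps the first family to the second.

Take $T=\lceil32L\rceil$ and consider $T^{-1/2}(\xi\oplus\dots\oplus\xi\oplus c)$, with $T$ copies of $\xi$. In step $s$, apply $Q$ to the last summand, and then apply $S$ to the $s$-th and last summands. The result is $T^{-1/2}(\tau\oplus\dots\oplus\tau\oplus c)$.

The algorithm runs these steps from the same initial vector with $c$ replaced by $0$. It ends within $2\|c\|/\sqrt T\le1/2$ of $T^{-1/2}(\tau\oplus\dots\oplus\tau\oplus0)$. ∎

The ancillas may be separable Hilbert spaces. The oracles lie in a compact group and there are finitely many steps, so the states visited lie in a compact set. The ancillas can therefore be truncated to finite dimension with arbitrarily small extra error.

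**Lemma 2** (Pointer states). Let $r(t)=\sqrt{\gamma^2+t^2}$. There are unit vectors $\chi(t)$, vectors $a(t),\tilde a(t)$ in $L^2(\mathbb R)$, and a real function $\alpha$ such that, for all real $t,t'$:

1. $\langle\chi(t)|\chi(t')\rangle=0$ if $t\ge\gamma$ and $t'\le-\gamma$.
2. $1-\langle\chi(t)|\chi(t')\rangle=(t'-t)\,[\alpha(t,t')-\alpha(t',t)]$, and $\alpha(t,t)=0$.
3. $\alpha(t,t')=\langle a(t)|\chi(t')\rangle=r(t')^{-1/2}\langle\tilde a(t)|\chi(t')\rangle$.
4. $\|a(t)\|=O(r(t)^{-1})$ and $\|\tilde a(t)\|=O(r(t)^{-1/2})$.

*Proof.* Let $\kappa(x)=1-6x^2+8|x|^3-3x^4$ for $|x|\le1$, and $\kappa(x)=0$ otherwise. This is Wendland's function. It is $C^2$, and its fourth distributional derivative is $96\delta_0+24(\delta_1+\delta_{-1})-72\cdot\mathbf 1_{[-1,1]}$. Hence
$$\hat\kappa(\omega)=\int\kappa(x)e^{-\mathrm i\omega x}dx=\frac{48}{\omega^4}\Big(2+\cos\omega-\frac{3\sin\omega}\omega\Big),\qquad\hat\kappa(0)=\frac45.$$
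The bracket is positive for $\omega\neq0$, because $\omega-3\sin\omega/(2+\cos\omega)$ vanishes at $0$ and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$. The bracket is also at least $1/2$ for $|\omega|\ge6$. Thus
$$\hat\kappa(\omega)=\Omega\big((1+\omega^2)^{-2}\big).\tag{A2}$$

Write $t=\gamma\sinh\theta$, so that $r=r(t)=\gamma\cosh\theta$, and define $\theta',r'$ likewise from $t'$. Let $\chi(t)$ be the function $\omega\mapsto e^{\mathrm i\omega\theta}\sqrt{\hat\kappa(\omega)/2\pi}$. Then $\langle\chi(t)|\chi(t')\rangle=\kappa(\theta'-\theta)$. This gives item 1, since $2\operatorname{arsinh}1>1$.

Let $q(x)=(1-\kappa(x))\coth(x/2)$, with $q(0)=0$. On $[-1,1]$ it equals $(6x-8x|x|+3x^3)\cdot x\coth(x/2)$. So $q$ is odd and $C^1$, and $q$ and its first two weak derivatives are bounded on $\mathbb R$. Define
$$\alpha(t,t')=q(\theta'-\theta)\,\frac{r'}{(r+r')^2}.$$
Then $\alpha(t,t')-\alpha(t',t)=q(\theta'-\theta)/(r+r')$. The addition formulas give $t'-t=(r+r')\tanh\frac{\theta'-\theta}2$, and item 2 follows.

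Now fix $t$, and regard $\Delta=\log(r'/r)$ as a function of $\theta'$. Its first two derivatives are bounded, and it differs from $|\theta'|-|\theta|$ by at most $\log 2$. We have
$$r\,\alpha=q(\theta'-\theta)\frac{e^{\Delta}}{(1+e^\Delta)^2},\qquad \sqrt{rr'}\,\alpha=q(\theta'-\theta)\frac{e^{3\Delta/2}}{(1+e^\Delta)^2}.$$
Both expressions, and their first two derivatives in $\theta'$, are $O(e^{-|\Delta|/2})$. Their Sobolev $H^2(\mathbb R)$ norms are therefore bounded uniformly in $t$.

By Fourier inversion, any $F\in H^2(\mathbb R)$ satisfies $F(\theta')=\langle x|\chi(t')\rangle$ with $\bar x=\hat F/\sqrt{2\pi\hat\kappa}$. By (A2), $\|x\|=O(\|F\|_{H^2})$. Taking $F=\alpha$ and $F=\sqrt{r'}\alpha$ gives items 3 and 4. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Consider all instances with the given $\beta,b,R$ and with $R\Gamma_1+B\Gamma_2\le L$. The unitary $V=\sum_a|a\rangle\langle a|\otimes U_a\otimes\bar U_a$ costs two queries. Define
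$$\rho_i=\psi_i\otimes\bar\psi_i,\qquad w=\sum_{j\le m}\beta_j\,\phi_j\otimes\bar\phi_j .$$
Inner products between such vectors are real, even across instances. We have $\|w\|=R$ and $t_i=\langle\rho_i|w\rangle+b$, so
$$t_i'-t_i=\langle\rho_i|w'-w\rangle+\langle\rho_i'-\rho_i|w'\rangle.\tag{B1}$$

Our target is $\tau=\bigotimes_i\chi(t_i)$. Adjoin a unit vector $|\bot\rangle$ orthogonal to $L^2(\mathbb R)$, and for $0\le s\le\pi/2$ put
$$\tau_s=\bigotimes_{i=1}^M\big(\cos s\,|\bot\rangle+\sin s\,\chi(t_i)\big).$$
Let $\eta_{i,s}$ be $\tau_s$ with its $i$-th factor replaced by $a(t_i)$. Define $\tilde\eta_{i,s}$ in the same way using $\tilde a(t_i)$. Since $\alpha(t,t)=0$, the vectors $\eta_{1,s},\dots,\eta_{M,s}$ are mutually orthogonal.

With $k_i=\langle\chi(t_i)|\chi(t_i')\rangle$, we have
$$-\frac{d}{ds}\langle\tau_s|\tau_s'\rangle=2\sin s\cos s\sum_i(1-k_i)\prod_{l\ne i}(\cos^2s+k_l\sin^2s).$$
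Insert items 2 and 3 of Lemma 2 and integrate. With $d\mu=2\cos s\,ds$, a measure of total mass $2$, this gives
$$1-\langle\tau|\tau'\rangle=X+X^{\leftrightarrow},\qquad X=\int d\mu\sum_i(t_i'-t_i)\langle\eta_{i,s}|\tau_s'\rangle .$$
Here $\leftrightarrow$ exchanges the two instances, and every factor is real.

Split $X=X_1+X_2$ according to (B1). In $X_2$, use $\langle\eta_{i,s}|\tau_s'\rangle=r(t_i')^{-1/2}\langle\tilde\eta_{i,s}|\tau_s'\rangle$. Then
$$X_1=\int d\mu\,\Big\langle\sum_i\rho_i\otimes\eta_{i,s}\Big|(w'-w)\otimes\tau_s'\Big\rangle,$$
$$X_2^{\leftrightarrow}=-\int d\mu\sum_i r(t_i)^{-1/2}\langle w|\rho_i'-\rho_i\rangle\langle\tau_s|\tilde\eta_{i,s}'\rangle .$$
These equal $\langle u_1|(V'-V)v_1'\rangle$ and $\langle u_2|(V'-V)v_2'\rangle$ respectively, for the following vector-valued functions of $s$ in $L^2(\mu)$:
$$u_1=\sum_j\operatorname{sgn}(\beta_j)\sqrt{|\beta_j|}\,|j\rangle\otimes\sum_i\rho_i\otimes\eta_{i,s},\qquad v_1=\sum_j\sqrt{|\beta_j|}\,|j\rangle\otimes|0,0\rangle\otimes\tau_s,$$
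$$u_2=-\sum_i r(t_i)^{-1/2}|m+i\rangle\otimes w\otimes\tau_s,\qquad v_2=\sum_i|m+i\rangle\otimes|0,0\rangle\otimes\tilde\eta_{i,s}.$$
Orthogonality of the $\eta_{i,s}$, item 4 and $r(t_i)\ge\gamma_i$ give
$$\|u_1\|^2=O(B\Gamma_2^2),\qquad\|v_1\|^2=2B,\qquad\|u_2\|^2\le2R^2\Gamma_1,\qquad\|v_2\|^2=O(\Gamma_1).$$

Set $u=\sqrt{B/L}\,u_1\oplus R^{-1/2}u_2$ and $v=\sqrt{L/B}\,v_1\oplus R^{1/2}v_2$. The scale factors do not depend on the instance, so $\langle u|(V'-V)v'\rangle=X_1+X_2^{\leftrightarrow}$. Hence (A1) holds, with $\|u\|^2,\|v\|^2=O(L)$. By Lemma 1, $O(L)$ queries prepare $\tau$ to within $1/2$.

On each factor, measure the projector onto the closed span of $\{\chi(t):t\ge\gamma\}$. Output $+1$ if it accepts and $-1$ otherwise. By item 1, on the exact state $\tau$ the entire labeling is $\gamma$-reliable with certainty. On the prepared state it therefore fails with probability at most $1/4$.

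Repeat $O(\log(1/\delta))$ times. With probability at least $1-\delta$, more than half of the runs are entirely $\gamma$-reliable. The coordinatewise majority is then $\gamma$-reliable too. ∎

### Proof of Proposition 1

We may assume $M\le\ell^2$. A larger dataset is split into groups of size at most $\lfloor\ell^2\rfloor$, whose terms $\ell\sqrt{M_{\rm group}}$ sum to $O(M)$.

Let $g_i=t_i-b$, $\pi_i=|\psi_i\rangle\langle\psi_i|$, and
$$\Phi=\sum_j\sqrt{|\beta_j|/B}\,|j\rangle|\phi_j\rangle,\qquad Z=\sum_j\operatorname{sgn}(\beta_j)|j\rangle\langle j|,\qquad A_i=Z\otimes\pi_i .$$
One query prepares $\Phi$, and $g_i=B\langle\Phi|A_i|\Phi\rangle$. With large constants $c_1,c_2$, put
$$n=\lceil\ell\sqrt M\rceil\le2\ell^2,\qquad T=\lceil c_1\sqrt\ell\rceil,\qquad\theta=\frac B{nT},\qquad\lambda=\lceil c_2\log2\ell\rceil .$$

**Step 1: pointers.** For each $i$, prepare a uniform superposition of $\Theta(R/h)$ values $z_i$, spaced by $1/R$ and symmetric about zero. Thus $|z_i|\le z_0=O(1/h)$. Suppose we could apply the phase $\exp(\mathrm i\sum_iz_ig_i)$. Since $|g_i|\le R$, standard phase estimation would then return each $g_i$ with error less than $h$, with probability at least $0.99$. It therefore suffices to produce the phased state to within distance $0.06$.

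**Step 2: a random product stays near the identity.** Regard the $z_i$ as independent, centered random variables. For complex $\zeta$, let
$$P_k(\zeta)=e^{\mathrm i\zeta z_k\pi_k}\cdots e^{\mathrm i\zeta z_1\pi_1},\qquad X_k=\|P_k(\zeta)-1\|_F .$$
Let $\zeta_0=c_0h/\sqrt M$ and $a=2\zeta_0z_0$. Choose the constant $c_0$ so that $208a^2M\le10^{-4}$.

We have $P_k=P_{k-1}+(e^{\mathrm i\zeta z_k}-1)\pi_kP_{k-1}$. Because $\pi_k$ has rank one, $\|\pi_kP_{k-1}\|_F\le1+X_{k-1}$. On the circle $|\zeta|=2\zeta_0$, the factor $e^{\mathrm i\zeta z_k}-1$ has modulus at most $2a$, and its mean has modulus at most $a^2$. Expanding the square gives
$$\mathbb E[X_k^2\mid z_1,\dots,z_{k-1}]\le X_{k-1}^2+12a^2(1+X_{k-1}^2).$$
The average $Y_k$ of $X_k^2$ over the circle obeys the same recursion. Stop the process when $Y_k$ first exceeds $1/16$. The stopped value has mean at most $13a^2M$. By Markov's inequality, all $Y_k\le1/16$ except with probability $10^{-4}$. Call such $z$ *good*.

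For good $z$, Cauchy's formula gives $\|P_k(\zeta)-1\|\le2\sqrt{Y_k}\le1/2$ on $|\zeta|\le\zeta_0$. The operator $E_k(\zeta)=e^{\mathrm i\zeta z_kA_k}\cdots e^{\mathrm i\zeta z_1A_1}$ is a direct sum of copies of $P_k(\pm\zeta)$. The Schwarz lemma then gives
$$\|E_k(\zeta)-1\|\le\frac{|\zeta|}{2\zeta_0}\qquad(k\le M,\ |\zeta|\le\zeta_0).\tag{B2}$$

**Step 3: the ideal circuit.** Let $E=E_M$, $J=2|\Phi\rangle\langle\Phi|-1$, $A=\sum_iz_iA_i$ and $H=(A+JAJ)/2$. Then $H\Phi=B^{-1}\big(\sum_iz_ig_i\big)\Phi$. The product
$$S_2(\zeta)=E(-\zeta/4)^{-1}\,J\,E(-\zeta/4)^{-1}E(\zeta/4)\,J\,E(\zeta/4)$$
satisfies the hypotheses of Fact 3 for this $H$. The ideal circuit applies $S_4(\theta)^T$, controlled on $z$, to each of $n$ copies of $\Phi$. Each gate acts on all the copies at once.

Fix a good $z$. By (B2), $\|A\|\le1/(2\zeta_0)$, and $\|E^{\pm1}\|\le2$ on the disk $|\zeta|\le\zeta_0$. So $S_4(\zeta)-e^{\mathrm i\zeta H}$ is bounded there by an absolute constant, and it vanishes to fifth order at zero. Since $\theta/\zeta_0\le1/(c_0T)$, the Schwarz lemma gives
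$$\|S_4(\theta)-e^{\mathrm i\theta H}\|=O(T^{-5}).$$
As $nT\theta=B$, the circuit maps $\Phi^{\otimes n}$ to $\exp(\mathrm i\sum_iz_ig_i)\,\Phi^{\otimes n}$ with error $O(nT^{-4})=O(c_1^{-4})$. Choose $c_1$ to make this at most $0.02$.

Partial products within $E$ or $E^{-1}$ are within $O(1/T)$ of the identity by (B2). The same holds for any fraction of a single gate, since $\theta z_0=O(1/T)$. Also, $J$ fixes $\Phi$. Hence, at every moment, the copies are in a state $\Xi^{\otimes n}$ with $\Xi$ within $\varepsilon=O(1/T)$ of a phase multiple of $\Phi$. We only need to implement the gates on such states.

**Step 4: the gates $(e^{\mathrm i\zeta z_iA_i})^{\otimes n}$, for real $|\zeta|\le\theta$.** Add one auxiliary feature register. Let $F_a$ apply $Z$ to the index of copy $a$ and swap that copy's feature register with the auxiliary one. Define
$$\widehat W=\frac Bn\sum_{a=1}^nF_a,\qquad G_i=\langle\psi_i|\widehat W|\psi_i\rangle_{\rm aux}=\frac Bn\sum_a(A_i)_a .$$
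The Hermitian operator $\widehat W$ does not depend on the instance. The required gate is $e^{\mathrm isG_i}$ with $s=\zeta z_in/B$, so $|s|\le z_0/T$.

Let $Q_a$ project copy $a$ onto the complement of $\Xi$, and let $N=\sum_aQ_a$. Let $W_\Xi=B\operatorname{Tr}_{\rm index}(Z|\Xi\rangle\langle\Xi|)$, acting on the auxiliary register. Then
$$\widehat W=W_\Xi\Big(1-\frac Nn\Big)+\frac Bn\sum_aF_aQ_a+\frac Bn\sum_aQ_aF_a(1-Q_a).$$
Since $\|W_\Phi\|_F=R$, we have $\|W_\Xi\|\le R+2B\varepsilon$. A unit vector $x$ in the subspace $N\le\lambda$ satisfies $\sum_a\|Q_ax\|\le\sqrt{n\lambda}$. Between two such vectors, the matrix elements of $\widehat W$ are therefore at most
$$\nu=R+2B\varepsilon+2B\sqrt{\lambda/n}.$$
Each application of $\widehat W$ raises $N$ by at most one. It follows that $\|\widehat W^\lambda(\psi_i\otimes\Xi^{\otimes n})\|\le\nu^\lambda$.

Let $\widetilde W$ be $\widehat W$ with its eigenvalues outside $[-2\nu,2\nu]$ set to zero, and let $\widetilde G_i=\langle\psi_i|\widetilde W|\psi_i\rangle_{\rm aux}$. The moment bound gives
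$$\|(G_i-\widetilde G_i)\Xi^{\otimes n}\|\le(2\nu)^{1-\lambda}\nu^\lambda=2\nu\,2^{-\lambda}.$$
This holds throughout the ideal gate. By Duhamel's formula, replacing $G_i$ by $\widetilde G_i$ causes error at most $2\nu2^{-\lambda}z_0/T$.

The operator $z_i\widetilde G_i/(2\nu z_0)$ is a block of a unitary that calls $U_{m+i}$ and its inverse once each. By Fact 1, the modified gate costs $O(\nu z_0/T+\lambda)$ queries at error $2^{-\lambda}$. There are $20T$ such gates for each $i$. Since $n\ge\ell$, each datapoint costs
$$O(\nu/h+T\lambda)=O(R/h+\lambda\sqrt\ell).$$

**Step 5: the gates $J^{\otimes n}$.** Give each copy a bit, equal to $0$ on $\Phi$ and $1$ on its complement. These bits are commuting observables, and $J^{\otimes n}$ applies the sign of their parity. A bit query costs two training-set queries: swap the addressed copy into a fixed slot, undo the preparation of $\Phi$, test for the initial state, and reverse the first two operations.

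On $\Xi^{\otimes n}$, the weight of the bit string is binomial with mean at most $n\varepsilon^2$. By the Chernoff bound, it exceeds $N_0=\lceil6n\varepsilon^2\rceil+2\lambda$ with probability at most $4^{-\lambda}$. Compute the weight coherently by Fact 2, apply the sign, and uncompute. This gives error $O(2^{-\lambda})$ with $O(\lambda\sqrt{nN_0})$ queries.

There are $10T$ such gates. Since $T\varepsilon=O(1)$ and $T=O(\sqrt n)$, together they cost $O(n\lambda^{3/2})$ queries. Preparing the copies costs a further $n$.

**Step 6: total error.** The number of gates is $O(MT)=O(\ell^{5/2})$. For large $c_2$, the errors of Steps 4 and 5, each evaluated on the good part of the ideal state, sum to at most $0.02$. The part of the state with $z$ not good has norm at most $0.01$ and contributes at most $0.02$. With Step 3, the total is at most $0.06$. Adding the query counts proves the claim. ∎

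### Proof of Theorem 2

If $|b|>R$, every label is $\operatorname{sgn}b$. Otherwise $|t_i|\le2R$ for all $i$.

Run through the precisions $h=2^k\gamma\le R$, with $k\ge0$, in decreasing order. Initially every point is active. At each stage, apply Proposition 1 to the active points $O(\log(2B/\gamma)\log(2M/\delta))$ times and take medians. By a union bound, with probability at least $1-\delta$, every median at every stage has error less than that stage's $h$. Condition on this event.

When $|\hat t_i|\ge h$, retire point $i$ with the label $\operatorname{sgn}\hat t_i$, which equals $\operatorname{sgn}t_i$. After the stage $h=\gamma$, give each remaining point the sign of its last estimate. The resulting labels are $\gamma$-reliable.

A point that is active at precision $h$ has $\gamma_i<4h$. At the first stage this follows from $|t_i|\le2R$, and later it follows from having survived the previous stage. Let $M_h$ be the number of active points. Summing geometric series gives
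$$\sum_h\frac{M_h}h=O(\Gamma_1),\qquad\sum_h\frac{M_h}{\sqrt h}=O\Big(\sum_i\gamma_i^{-1/2}\Big).$$
Also, $\sqrt{M_h}/h\le4\Gamma_2$ at each of the $O(\log(2B/\gamma))$ stages. Inserting these bounds in Proposition 1 gives the stated total. ∎

### Proof of Theorem 3

**The instances.** Work in a real space with orthonormal basis $e_0=|0\rangle,e_*,e_1,\dots,e_M$. For a unit vector $v\perp e_0$, define the rotation
$$\mathrm{Rot}(\varphi,v)=1+(\cos\varphi-1)(e_0e_0^\top+vv^\top)+\sin\varphi\,(ve_0^\top-e_0v^\top).$$
For $|\varphi|\le\pi/2$ it satisfies
$$\|\mathrm{Rot}(\varphi,v)-\mathrm{Rot}(\varphi,v')\|\le4|\sin\varphi|\,\|v-v'\|.\tag{B3}$$

Choose $\varphi\in(0,\pi/12]$ with $\sin2\varphi=\sqrt{2/B}$, and put $\eta_i=\gamma_i\sqrt{2/B}\le1/2$. For an integer $0\le k\le\min(M,B/4)$ and signs $s\in\{\pm1\}^M$, define
$$c=\Big(1-\sum_{i\le k}\eta_i^2\Big)^{1/2}\ge\frac1{\sqrt2},\qquad e=c\,e_*+\sum_{i\le k}s_i\eta_ie_i,$$
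$$v_i=e_i\quad(i\le k),\qquad v_i=\frac{s_i\eta_i}{c}\,e_*+\sqrt{1-\eta_i^2/c^2}\;e_i\quad(i>k).$$
The two training points have labels $\pm1$ and circuits $\mathrm{Rot}(\pm\varphi,e)$. Datapoint $i$ has label $s_i$ and circuit $\mathrm{Rot}(\pi/4,v_i)$.

The off-diagonal training kernel entry is always $\cos^22\varphi$. The two dual variables are equal, and the dual objective $2\alpha-\alpha^2\sin^22\varphi$ is maximal at $\alpha=B/2$. So for $C>B/2$, the SVM has $\beta=(B/2,-B/2)$ and $b=0$.

Since $\langle e|v_i\rangle=s_i\eta_i$, the kernel entries between datapoint $i$ and the training points are
$$\tfrac12(\cos\varphi\pm s_i\eta_i\sin\varphi)^2.\tag{B4}$$
Thus $t_i=s_i\gamma_i$ and $\epsilon_\gamma(f^*)=0$. Achieving (1) therefore means recovering all of $s$.

**Part (a).** The oracles are real, so conjugate queries add nothing. Let $\Psi_s$ be the state of the purified algorithm, and let $s^i$ be $s$ with sign $i$ flipped. The overlap $|\langle\Psi_s|\Psi_{s^i}\rangle|$ starts at $1$ and must end at most $2\sqrt2/3$. A query $O_s$, possibly inverted or controlled, changes it by at most
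$$\big|\langle O_s\Psi_s|\Delta_i\Psi_{s^i}\rangle\big|,\qquad\Delta_i=O_{s^i}-O_s.\tag{B5}$$
Averages below are over uniformly random signs.

First take $k=0$, and let $\Pi_i$ project the index register onto datapoint $i$. Then $\Delta_i=\Pi_i\Delta_i\Pi_i$, and $\|\Delta_i\|\le8\eta_i$ by (B3). So (B5) is at most $8\eta_i\|\Pi_iO_s\Psi_s\|\,\|\Pi_i\Psi_{s^i}\|$. The $\Pi_i$ are mutually orthogonal. By Cauchy–Schwarz, each query changes
$$\sum_i\gamma_i^{-1}\,\mathbb E|\langle\Psi_s|\Psi_{s^i}\rangle|$$
by at most $8\sqrt{2/B}$. This sum must fall by $\Omega(\Gamma_1)$, so $\Omega(\sqrt B\,\Gamma_1)$ queries are needed.

Next take $k=\min(M,\lfloor B/4\rfloor)$, and flip only signs with $i\le k$. Now only the training circuits change, and (B3) gives $\|\Delta_i\|\le8\eta_i\sin\varphi\le16\gamma_i/B$. Let $\Pi_i=e_ie_i^\top$ act on the feature register. Then $(1-\Pi_i)\Delta_i(1-\Pi_i)=0$, so (B5) is at most
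$$\frac{16\gamma_i}B\big(\|\Pi_iO_s\Psi_s\|+\|\Pi_i\Psi_{s^i}\|\big).$$
Put $G^2=\sum_{i\le k}\gamma_i^{-2}$. By Cauchy–Schwarz, each query changes
$$\sum_{i\le k}\gamma_i^{-2}\,\mathbb E|\langle\Psi_s|\Psi_{s^i}\rangle|$$
by at most $32G/B$. This sum must fall by $\Omega(G^2)$, so $\Omega(BG)$ queries are needed.

If $k=M$, then $G=\Gamma_2$. Otherwise $k\ge B/8$, and the ordering of the margins gives $\gamma_i^{-1}\le\Gamma_1/k$ for $i>k$. Hence $\Gamma_2\le G+\Gamma_1/\sqrt k$, and
$$B\Gamma_2\le BG+\sqrt{8B}\,\Gamma_1 .$$
In either case, the two lower bounds together prove (a).

**Part (b).** Take $k=0$. The kernel entry between distinct datapoints $i$ and $l$ is $\frac14(1+s_is_l\eta_i\eta_l)^2$. Together with (B4), this shows that flipping $s_i$ changes only entries between point $i$ and another point, each by at most $2\gamma_i/B$. All these entries lie in $[1/8,5/8]$.

Under either test, a shot involving point $i$ therefore has relative entropy $O(\gamma_i^2/B^2)$ between the instances $s$ and $s^i$. Every other shot has relative entropy zero.

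Fix $s$, and let $N_i$ count the shots involving point $i$. The algorithm distinguishes $s$ from $s^i$ with probability $2/3$, so the relative entropy of the two transcripts is $\Omega(1)$. By the chain rule, $\mathbb E_sN_i=\Omega(B^2/\gamma_i^2)$. Each shot involves at most two datapoints, so summing over $i$ proves (b). ∎
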